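# A SPARSE MINIMAX THEOREM FOR NONLINEAR MIXTURES

Claude

*Autonomous unpublished manuscript*

We study zero-sum games with payoffs in $[0,1]$ in which each player can mix two strategies so as to improve on the worse of the two payoffs by $\delta(t)$, where $t$ is their difference and $\log\delta$ is integrable. For fixed $\delta$ and fixed accuracy, an approximate saddle point relative to $n$ given strategies of each player is obtained by mixing $O(\log n)$ of them. A randomized procedure finds it with an expected number of $O(n\log n)$ evaluations of the payoff. The bound $O(\log n)$ is optimal, and it fails as soon as one of the two mixing conditions is replaced by connectedness of level sets. For power means, the number of strategies mixed is also polynomial in the reciprocal of the accuracy.

For matrix games much more is known than the minimax equality. Althöfer [1] and Lipton and Young [13] showed that logarithmically many pure strategies suffice for nearly optimal play. Grigoriadis and Khachiyan [7] found such strategies while reading only a small part of the matrix, and Freund and Schapire [5] obtained them from logarithmically many best replies; for recent progress see [9]. By Jensen's inequality these results extend to the concave-convexlike functions of Fan [4] and König [11].

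The quantitative minimax theorems of Lin and Quan [12] and Simons [15], [16] allow nonlinear means, and for them this passage is not available. Their proofs are inductions which add one opposing strategy at a time. Each step uses several points supplied by the preceding one, so a direct count gives only exponential bounds. The same induction proves the topological minimax theorems, and Kindler [10] and Oettli and Schläger [14] accordingly treat the quantitative conditions as forms of connectedness.

We show that quantitative conditions with a uniform modulus, subject to an integrability assumption, are much stronger than this suggests. When they are imposed on both players, all three results on matrix games remain true at every fixed accuracy. We know of no earlier result of this kind for nonlinear means. The induction is replaced by an estimate for random iterated mixtures and one application of Brouwer's fixed point theorem.

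## 1. Preliminaries.

Let $X$ and $Y$ be nonempty sets, each carrying a binary operation $\circ$. No algebraic law and no continuity is required of it. For $T\subseteq Y$, let $\langle T\rangle$ be the smallest set which includes $T$ and is closed under $\circ$. A *mixture of $k$ elements of $T$* is an element of $\langle T'\rangle$, where $T'\subseteq T$ and $|T'|\le k$. The same terms are used in $X$.

By a *modulus* we mean a continuous, strictly increasing function $\delta:[0,1]\to[0,1]$ with $\delta(t)\le t$ and

$$\int_0^1\log\frac1{\delta(t)}\,dt<\infty. \tag{1}$$

Examples are $\delta(t)=ct^\gamma$ with $0<c\le1\le\gamma$. The conditions on $f:X\times Y\to[0,1]$ are the following.

**A.** *For all $x\in X$ and $y,y'\in Y$,*
$$f(x,y\circ y')\le \big(f(x,y)\vee f(x,y')\big)-\delta\big(|f(x,y)-f(x,y')|\big).$$

**B.** *For all $x,x'\in X$ and $y\in Y$,*
$$f(x\circ x',y)\ge \big(f(x,y)\wedge f(x',y)\big)+\delta\big(|f(x,y)-f(x',y)|\big).$$

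For $\delta(t)=t/2$ these are König's conditions [11]. For $\delta(t)=ct$ they go back to Geraghty and Lin [6] and are the hypotheses of [12]. In general they are the upward-downward conditions of [15], with two restrictions: one mixture has to serve for all sizes of the difference, and (1) has to hold. They imply the staircase conditions A2 and B7 of [14].

Call $u:Y\to[0,1]$ *$\delta$-convex* if it satisfies the inequality required of $f(x,\cdot)$ in A. Condition B says that the functions $1-f(\cdot,y)$ are $\delta$-convex on $X$. Thus every lemma stated for $Y$ applies to $X$ as well.

The *product of depth $d$* of $2^d$ entries is defined by $[y]:=y$ and

$$[y_1,\dots,y_{2^{d+1}}]:=[y_1,\dots,y_{2^d}]\circ[y_{2^d+1},\dots,y_{2^{d+1}}].$$

We picture it as the root of a binary tree with the entries at the leaves. A *distribution* is a probability measure with finite support. If the entries are independent with distribution $q$, we denote the distribution of their product by $q^{(d)}$. Clearly $(q^{(d)})^{(j)}=q^{(d+j)}$.

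The conditions enter only through the following observation.

**Lemma 1.** *Let $u$ be $\delta$-convex, $y=[y_1,\dots,y_{2^j}]$, $M:=\max_i u(y_i)$, $\alpha\in\mathbb R$, and $0<\kappa\le1$. Then $u(y)\le M$. Moreover:*

(a) *If $u(y_i)\le M-\kappa$ for some $i$, then $u(y)\le M-g$, where $g>0$ depends only on $\delta,\kappa,j$.*

(b) *If $u(y)>\alpha+\kappa$, then $u(y_i)>\alpha$ for at least $j-1/\delta(\kappa)$ indices $i$.*

Indeed, the value of $u$ at a node never exceeds the larger of the values at its children. This gives $u\le M$ on the whole tree.

For (a), suppose that a node has value at most $M-t$. Either its sibling has value at most $M-t/2$, or the two values differ by more than $t/2$. In both cases the parent has value at most $M-\delta(t/2)$. We may therefore take for $g$ the image of $\kappa$ under the $j$-th iterate of $t\mapsto\delta(t/2)$.

For (b), descend from the root, always passing to a child with the larger value. The values along this path do not decrease, so they exceed $\alpha+\kappa$. Whenever the child left aside has value at most $\alpha$, the step raises the value by at least $\delta(\kappa)$. This happens at most $1/\delta(\kappa)$ times. Each of the other children left aside has a leaf with $u>\alpha$ below it, and these leaves are distinct.

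## 2. The result.

**Theorem 1.** *For every modulus $\delta$ and $0<\varepsilon\le1$ there is a constant $C$ with the following property. Let $f:X\times Y\to[0,1]$ satisfy* A *and* B*, and let $S\subseteq X$ and $T\subseteq Y$ have $m\ge2$ and $n\ge2$ elements. Then there are a mixture $x$ of at most $C\log n$ elements of $S$ and a mixture $y$ of at most $C\log m$ elements of $T$ such that*

$$\max_{a\in S}f(a,y)\le\min_{b\in T}f(x,b)+\varepsilon. \tag{2}$$

*A randomized procedure finds such a pair with an expected number of at most $C(m+n)\log(mn)$ evaluations of $f$ and of $\circ$.*

In the next version no finite subset of $Y$ is given in advance.

**Theorem 2.** *For every modulus $\delta$ and $0<\varepsilon\le1$ there is a constant $C$ with the following property. Let $f:X\times Y\to[0,1]$ satisfy* A *and* B*, let $S\subseteq X$ have $m\ge2$ elements, and let $\lambda\in\mathbb R$. Suppose that $r:\langle S\rangle\to Y$ satisfies $f(x,r(x))\le\lambda$ for all $x$. Then there are $x_1,\dots,x_k\in\langle S\rangle$, $k\le C\log m$, and a mixture $y$ of $r(x_1),\dots,r(x_k)$ such that*

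$$\max_{a\in S}f(a,y)\le\lambda+\varepsilon.$$

*The choice of $x_i$ uses no values of $r$ other than $r(x_1),\dots,r(x_{i-1})$.*

A reply map $r$ exists for every $\lambda>\sup_X\inf_Yf$. Hence Theorem 2 contains the equality $\sup_X\min_Yf=\min_Y\sup_Xf$ for the functions considered here, if $Y$ is compact and $f$ is lower semicontinuous in $y$.

The constants produced by our proof grow very fast as $\varepsilon\to0$. For power means there is a better estimate.

**Theorem 3.** *For every $R>1$ there is a constant $C$ with the following property. Let $f:X\times Y\to[1,R]$ satisfy*

$$f(x,y\circ y')\le\frac{f(x,y)+f(x,y')}2,\qquad \frac1{f(x\circ x',y)}\le\frac12\Big(\frac1{f(x,y)}+\frac1{f(x',y)}\Big) \tag{3}$$

*for all $x,x',y,y'$. Let $S,T,\varepsilon$ be as in Theorem 1. Then* (2) *holds for a product $x$ of at most $(2/\varepsilon)^C\log n$ entries from $S$ and a product $y$ of at most $(2/\varepsilon)^C\log m$ entries from $T$.*

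The arithmetic and harmonic means in (3) may be replaced by power means of any real orders $s,s'$, with $C$ then depending on these too. To see this, apply the theorem to $f^\gamma$, where $\gamma:=1\vee|s|\vee|s'|$. For instance, functions with values in $[1,R]$ on a product of convex sets which are log-concave in $x$ and convex in $y$ are covered.

For Theorem 1 it suffices to treat one level at a time. Let $\kappa:=\varepsilon/5$. For any given $\lambda$ we shall find, within the stated bounds, either a mixture $y$ or a mixture $x$ such that, respectively,

$$\max_{a\in S}f(a,y)\le\lambda+2\kappa\qquad\text{or}\qquad\min_{b\in T}f(x,b)\ge\lambda-2\kappa. \tag{4}$$

At $\lambda=0$ every $x\in S$ will do, and at $\lambda\ge1$ every $y\in T$. Running through the multiples of $\kappa$ in between, we meet an $x$ at some level $\lambda$ and a $y$ at the level $\lambda+\kappa$. This pair satisfies (2).

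Sections 3 and 4 concern a single player. Section 5 joins their results into an alternative in which $m$ and $n$ do not occur, and Section 6 derives (4) and Theorem 2 from it. Theorem 3 is proved in Section 7.

## 3. Random mixtures.

For a matrix game one samples from an optimal mixed strategy and applies the law of large numbers. Here the payoff of a mixture is not a function of the payoffs of its entries. Condition A bounds it only from above, and it may drop unexpectedly at any depth. Our substitute for the law of large numbers therefore looks backwards: a high value which is still reasonably probable at depth $D$ was, up to a small loss, nearly certain at most of the earlier depths. We write

$$\bar q:=\frac1D\sum_{d=0}^{D-1}q^{(d)}.$$

**Lemma 2.** *Let $\kappa,\sigma,\eta\in(0,1)$. There is a positive integer $D$, depending only on these numbers and on $\delta$, such that for every $\delta$-convex $u$, every distribution $q$, and every $\alpha\in\mathbb R$,*

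$$q^{(D)}\{u>\alpha\}\ge\eta\quad\text{implies}\quad\bar q\{u\le\alpha-\kappa\}\le\sigma.$$

We first fix the constants. Choose $j\ge1$ so large that

$$(1-\sigma/2)^{2^j-1}\le\zeta/2,\qquad\text{where }\zeta:=4^{-4j/\sigma}.$$

With $g$ from Lemma 1(a), choose $K>0$ such that $e^{-Kg}\le\zeta/2$. Finally choose $D\ge4j/\sigma$ such that $2^{-D}e^K<\eta$.

Let $v:=e^{Ku}$ on $\{u>\alpha\}$ and $v:=0$ elsewhere, and set $\Phi_d:=\int v\,dq^{(d)}$. From $v(y\circ y')\le v(y)+v(y')$ we get

$$\Phi_{d+1}\le2\Phi_d\quad\text{for all }d. \tag{5}$$

Call $d$ *low* if $q^{(d)}\{u\le\alpha-\kappa\}>\sigma/2$. We claim that

$$\Phi_{d+j}\le2^j\zeta\,\Phi_d\quad\text{for all low }d. \tag{6}$$

Let $y_1,\dots,y_{2^j}$ be independent with distribution $q^{(d)}$, and let $y$ be their product. Let $\chi_i$ be the indicator of the event that $u(y_l)>\alpha-\kappa$ for all $l\ne i$. Then

$$v(y)\le\sum_i v(y_i)\,(\chi_i+e^{-Kg}).$$

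This is trivial if $u(y)\le\alpha$. Otherwise take $i$ with $u(y_i)$ maximal, so that $u(y_i)\ge u(y)>\alpha$. If $\chi_i=1$, use $v(y)\le v(y_i)$. If $\chi_i=0$, Lemma 1(a) gives $v(y)\le e^{-Kg}v(y_i)$. Now $\chi_i$ is independent of $y_i$, and its expectation is at most $\zeta/2$ when $d$ is low. Taking expectations proves (6).

Suppose that $\bar q\{u\le\alpha-\kappa\}>\sigma$. Then more than $\sigma D/2$ of the depths $d<D$ are low, and at least $\sigma D/2-j\ge\sigma D/4$ of these satisfy $d\le D-j$. Some residue class modulo $j$ contains at least $\sigma D/(4j)$ of the latter. The corresponding intervals $[d,d+j]$ do not overlap. Using (6) on them and (5) for the remaining steps, we obtain

$$q^{(D)}\{u>\alpha\}\le\Phi_D\le2^D\zeta^{\sigma D/(4j)}\Phi_0\le2^{-D}e^K<\eta.$$

This proves the lemma.

## 4. Rare exceptions.

We also need to know that a small proportion of bad entries does little harm, however deep the product. This is the only place where (1) is used. The reduction of error probabilities by random trees is familiar from Valiant's work on Boolean formulae [17].

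**Lemma 3.** *For $0<\kappa<1$ there is $\sigma\in(0,1)$, depending only on $\kappa$ and $\delta$, such that the following holds for every distribution $q$.*

(a) *If $u$ is $\delta$-convex and $q\{u>\alpha\}\le\sigma$, then $q^{(d)}\{u>\alpha+\kappa\}\le2^{-3-d^2/4}$ for all $d\ge0$.*

(b) *There is a single $y\in\langle\operatorname{supp}q\rangle$ such that $u(y)\le\alpha+\kappa$ for all pairs $u,\alpha$ as in* (a).

For large $d$ let $\omega(d):=\delta^{-1}(4/d)$. The series $\sum_i\omega(2^i)$ converges by (1), since its sum is the integral over $t\in[0,1]$ of the number of its indices $i$ with $\delta(t)\le2^{2-i}$. Choose $d_0=2^{i_0}\ge64$ such that $4/d_0\le\delta(1)$ and $\sum_{i\ge i_0}\omega(2^i)\le\kappa$, and set

$$\sigma:=2^{-3-d_0-d_0^2/4}.$$

For $d>d_0$ let $d':=\lceil\sqrt{8d}\,\rceil$, so that $d'\le d/2$. Define $\kappa_d:=0$ for $d\le d_0$ and $\kappa_d:=\kappa_{d'}+\omega(d)$ for $d>d_0$. The sequence $d,d',d'',\dots$ meets each interval $(2^i,2^{i+1}]$ at most once, and hence $\kappa_d\le\kappa$.

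Let $E\subseteq\operatorname{supp}q$ with $q(E)\le\sigma$. We define sets $E_d$ of $2^d$-tuples from $\operatorname{supp}q$. For $d\le d_0$, a tuple belongs to $E_d$ if it has an entry in $E$. For $d>d_0$, we cut the tuple into consecutive blocks of length $2^{d'}$ and put it into $E_d$ if at least $d/4$ blocks belong to $E_{d'}$. We claim:

(i) With independent entries from $q$, the probability of $E_d$ is at most $2^{-3-d^2/4}$.

(ii) If $u$ is $\delta$-convex and $u\le\alpha$ on $\operatorname{supp}q\setminus E$, then $u\le\alpha+\kappa_d$ at the product of every tuple outside $E_d$.

Both are clear for $d\le d_0$. Let $d>d_0$, and assume them for $d'$. There are at most $2^d$ blocks. They are independent, and each belongs to $E_{d'}$ with probability at most $2^{-3-2d}$. So the probability of $E_d$ is at most

$$\big(2^d\,2^{-3-2d}\big)^{\lceil d/4\rceil}\le2^{-3-d^2/4}.$$

Next, suppose that $u>\alpha+\kappa_{d'}+\omega(d)$ at the product of a tuple. By Lemma 1(b), at least $(d-d')-d/4\ge d/4$ of its blocks have a product with $u>\alpha+\kappa_{d'}$. These blocks lie in $E_{d'}$, so the tuple lies in $E_d$. This proves (i) and (ii).

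Assertion (a) follows with $E:=\{u>\alpha\}\cap\operatorname{supp}q$. For (b), take $d^2/4\ge|\operatorname{supp}q|$. There are at most $2^{|\operatorname{supp}q|}$ sets $E$, so by (i) some tuple lies in none of the corresponding sets $E_d$. Its product has the required property.

## 5. An alternative.

The following statement is the centre of the argument. For any two distributions and any level, one of the players has a product of bounded depth which nearly secures that level against most of the opposing distribution. Such a product can even be found by guessing.

**Proposition.** *For every modulus $\delta$ and $\kappa,\eta\in(0,1)$ there are $D\in\mathbb N$ and $c>0$ with the following property. If $f:X\times Y\to[0,1]$ satisfies* A *and* B*, $\mu$ and $\nu$ are distributions on $X$ and $Y$, and $\lambda\in\mathbb R$, then*

$$\nu^{(D)}\big\{y\mid\mu\{f(\cdot,y)>\lambda+\kappa\}\le\eta\big\}\ge c \tag{7}$$

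*or*

$$\mu^{(D)}\big\{x\mid\nu\{f(x,\cdot)<\lambda-\kappa\}\le\eta\big\}\ge c. \tag{8}$$

For the proof, take $\sigma$ from Lemma 3 for $\kappa/3$. Take $D$ from Lemma 2 for the three numbers $\kappa/3$, $\sigma/8$, $\eta/4$, and let $c:=\frac12(\eta/4)^{2^D}$. Assume that both (7) and (8) fail. We begin with a coincidence argument of the kind used by Browder [2].

Let $P$ be the set of distributions $p\le4\mu/\eta$, and $Q$ the set of distributions $q\le4\nu/\eta$. These are nonempty, compact, convex sets of finite dimension. For $q\in Q$ we have $q^{(D)}\le(4/\eta)^{2^D}\nu^{(D)}$, so the set in (7) has $q^{(D)}$-measure less than $1/2$. Consequently the function

$$h_q(a):=q^{(D)}\{f(a,\cdot)>\lambda+\kappa\}$$

satisfies $\int h_q\,d\mu\ge\eta/2$, and therefore $\int(h_q-\eta/4)^+d\mu\ge\eta/4$. Normalizing the measure $(h_q-\eta/4)^+\mu$ thus gives an element of $P$. It depends continuously on $q$, because $h_q(a)$ is a polynomial in the weights of $q$.

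In the same way the failure of (8) gives a continuous map from $P$ to $Q$. By Brouwer's theorem the composition of the two maps has a fixed point. So there are distributions $p,q$ such that

$$\begin{aligned}
q^{(D)}\{f(a,\cdot)>\lambda+\kappa\}&>\eta/4\quad\text{for all }a\in\operatorname{supp}p,\\
p^{(D)}\{f(\cdot,b)<\lambda-\kappa\}&>\eta/4\quad\text{for all }b\in\operatorname{supp}q.
\end{aligned} \tag{9}$$

By Lemma 2, the first line of (9) implies

$$\bar q\{f(a,\cdot)\le\lambda+2\kappa/3\}\le\sigma/8\quad\text{for all }a\in\operatorname{supp}p.$$

Integrate with respect to $p$ and use Markov's inequality. For all $y$ outside a set of $\bar q$-measure at most $1/8$, we find

$$p\{f(\cdot,y)\le\lambda+2\kappa/3\}\le\sigma.$$

For each such $y$, Lemma 3(a) applied to $1-f(\cdot,y)$ gives $p^{(d)}\{f(\cdot,y)<\lambda+\kappa/3\}\le1/8$ for all $d$. Therefore

$$(\bar p\otimes\bar q)\{f<\lambda+\kappa/3\}\le1/4.$$

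With the players interchanged, the second line of (9) yields

$$(\bar p\otimes\bar q)\{f>\lambda-\kappa/3\}\le1/4.$$

These two sets cover $X\times Y$, which is impossible.

## 6. Weights.

The exceptional sets of measure $\eta$ are removed by iterated reweighting, a method we take from Clarkson [3] and Freund and Schapire [5]. Let $\kappa=\varepsilon/5$. Take $\sigma$ from Lemma 3 for this $\kappa$, set $\eta:=\sigma/5$, and take $D,c$ from the Proposition.

We first establish (4). Give weight $1$ to each element of $S$ and of $T$, and let $\mu,\nu$ always denote the current normalized weights. In one *trial* we draw $y$ from $\nu^{(D)}$ and $x$ from $\mu^{(D)}$, and proceed as follows.

- If $y$ belongs to the set in (7), we record it and double the weight of every $a\in S$ with $f(a,y)>\lambda+\kappa$.
- Otherwise, if $x$ belongs to the set in (8), we record it and double the weight of every $b\in T$ with $f(x,b)<\lambda-\kappa$.

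A trial needs at most $m+n$ evaluations of $f$ and $2^{D+1}$ evaluations of $\circ$. By the Proposition it records something with probability at least $c$, whatever has happened before. We stop when $\lceil\eta^{-1}\log_2m\rceil$ points $y$ or $\lceil\eta^{-1}\log_2n\rceil$ points $x$ have been recorded.

By symmetry we may assume the former. Let $y_1,\dots,y_l$ be these points. The total weight of $S$ is now at most

$$m(1+\eta)^l\le2^{3\eta l}.$$

Hence no weight in $S$ has been doubled more than $3\eta l\le\sigma l$ times. The empirical distribution $q$ of $y_1,\dots,y_l$ therefore satisfies

$$q\{f(a,\cdot)>\lambda+\kappa\}\le\sigma\quad\text{for all }a\in S.$$

Draw $y$ from $q^{(d)}$, where $d:=\lceil2\sqrt{\log_2m}\,\rceil$. By Lemma 3(a), each of the inequalities $f(a,y)\le\lambda+2\kappa$ fails with probability at most $1/(8m)$. We test all of them and repeat the draw if necessary.

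The resulting $y$ satisfies (4) and is a mixture of at most $2^Dl=O(\log m)$ elements of $T$. The expected number of trials is $O(\log(mn))$. The last stage has expected cost $O(m+2^d)=O(m)$. All implied constants depend only on $\delta$ and $\varepsilon$, so Theorem 1 is proved.

We turn to Theorem 2. Let $Z$ be the set of products of depth $D$ with entries in $S$, so that $|Z|\le m^{2^D}$. Give its elements weight $1$, and let $k:=\lceil4\sigma^{-1}2^D\log m\rceil$.

In step $i=1,\dots,k$, let $p_i$ be the normalized weights on $Z$. Lemma 3(b) provides $x_i\in\langle S\rangle$ such that, for every $y\in Y$,

$$p_i\{f(\cdot,y)<\lambda+2\kappa\}\le\sigma\quad\text{implies}\quad f(x_i,y)\ge\lambda+\kappa.$$

The reply $b_i:=r(x_i)$ violates the second inequality. So the points $z\in Z$ with $f(z,b_i)<\lambda+2\kappa$ carry more than the fraction $\sigma$ of the weight. We halve their weights.

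After $k$ steps the total weight is at most $|Z|e^{-k\sigma/2}\le e^{-k\sigma/4}$. Every weight has thus been halved at least $k\sigma/4>k\eta$ times. If $\nu$ is the empirical distribution of $b_1,\dots,b_k$, this means

$$\nu\{f(z,\cdot)<\lambda+2\kappa\}>\eta\quad\text{for all }z\in Z.$$

At the level $\lambda+3\kappa$, alternative (8) is therefore false for every distribution $\mu$ on $S$, and (7) holds. Run the first procedure at this level, keeping $\nu$ fixed and recording only points $y$. It yields a mixture $y$ of $b_1,\dots,b_k$ with $\max_{a\in S}f(a,y)\le\lambda+5\kappa$. This proves Theorem 2.

## 7. Power means.

Under (3), Lemmas 2 and 3 can be replaced by an estimate of second moments. It pays to weight the depths geometrically. Given $L\ge1$ and $D\ge1$, let $\theta:=1-1/(6L^3)$, and let $\tilde q$ be the distribution obtained by normalizing $\sum_{d<D}\theta^{D-1-d}q^{(d)}$.

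**Lemma 4.** *Let $u:Y\to[1/L,L]$ satisfy $u(y\circ y')\le(u(y)+u(y'))/2$ for all $y,y'$. If $\int u\,dq^{(D)}\ge1$, then*

$$\int\frac1u\,d\tilde q\le1+3L^3\theta^D.$$

Let $M_d$ and $V_d$ be the mean and the variance of $u$ under $q^{(d)}$, and put $W_d:=M_d^2+V_d-1$. The means do not increase, so $1\le M_d\le L$ and $0\le W_d\le L^2$ for $d\le D$. Squaring the inequality for $u$ and integrating gives

$$V_d\le2(W_d-W_{d+1}).$$

We use the identities

$$\frac1u=\frac1M-\frac{u-M}{M^2}+\frac{(u-M)^2}{M^2u},\qquad\frac1M=1-\frac{M^2-1}{M(M+1)}$$

with $M=M_d$. For $d<D$ they give

$$\int\frac1u\,dq^{(d)}\le1-\frac{W_d-V_d}{2L^2}+LV_d\le1+3L(\theta W_d-W_{d+1}).$$

After multiplication by $\theta^{D-1-d}$, the expressions in the last parenthesis sum to $\theta^DW_0-W_D\le\theta^DL^2$. The normalizing constant is at least $1$, and the lemma follows.

To prove Theorem 3, set $\kappa:=\varepsilon/(26R)$ and $L:=2R$, and let $D$ be the least integer with $3L^3\theta^D<\kappa$. Then $2^D$ is bounded by a power of $2/\varepsilon$ whose exponent depends only on $R$. Let $\lambda\in[1,R]$, and consider the inequalities

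$$\int f(a,\cdot)\,dq^{(D)}>(1+\kappa)\lambda,\qquad\int\frac1{f(\cdot,b)}\,dp^{(D)}>\frac{1+\kappa}\lambda. \tag{10}$$

Suppose that every distribution $q$ on $T$ satisfies the first for some $a\in S$, and that every distribution $p$ on $S$ satisfies the second for some $b\in T$. Normalizing the positive parts of the differences of the two sides defines continuous maps between the two simplices of distributions. Brouwer's theorem then gives $p,q$ such that (10) holds for all $a\in\operatorname{supp}p$ and all $b\in\operatorname{supp}q$.

Apply Lemma 4 to $f(a,\cdot)/((1+\kappa)\lambda)$ and to $\lambda/((1+\kappa)f(\cdot,b))$. For these $a$ and $b$ we obtain

$$\int\frac\lambda{f(a,\cdot)}\,d\tilde q<1,\qquad\int\frac{f(\cdot,b)}\lambda\,d\tilde p<1.$$

By (3), passing from $p$ to $\tilde p$ does not increase the integral of $1/f(\cdot,y)$, and passing from $q$ to $\tilde q$ does not increase that of $f(x,\cdot)$. So both $\lambda/f$ and $f/\lambda$ have integral less than $1$ with respect to $\tilde p\otimes\tilde q$. This contradicts $t+1/t\ge2$.

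Hence some $q$ violates the first inequality of (10) for all $a\in S$, or some $p$ violates the second for all $b\in T$. We now sample as in [1], [13]. By Hoeffding's inequality [8], the average of $N$ independent variables with values in an interval of length $\ell$ exceeds its expectation by $t$ with probability at most $\exp(-2Nt^2/\ell^2)$.

In the first case, let $N$ be the least power of $2$ with $N\ge R^2\kappa^{-2}\log m$. Draw $N$ independent points from $q^{(D)}$, and let $y$ be their product. By (3), with probability at least $1-1/m$,

$$\max_{a\in S}f(a,y)\le(1+\kappa)\lambda+\kappa\le(1+2\kappa)\lambda.$$

In the second case, the same argument for $1/f$, with $t=\kappa/R$ and $n$ in place of $m$, gives a product $x$ with $\min_{b\in T}f(x,b)\ge\lambda/(1+2\kappa)$. In either case there are $2^DN$ entries.

Finally let $\lambda$ run through the powers of $1+\kappa$. At $\lambda=1$ every $x\in S$ will do, and at $\lambda\ge R$ every $y\in T$. Two neighbouring levels provide $x,y$ with

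$$\max_{a\in S}f(a,y)\le(1+2\kappa)^3\min_{b\in T}f(x,b)\le\min_{b\in T}f(x,b)+26\kappa R,$$

which is (2).

## 8. Limits and variants.

The logarithm is needed already for matrix games; see [1]. For a simple example let $T=\{1,\dots,2k\}$, let $S$ consist of the $k$-element subsets of $T$, and let $f(a,b)$ be $1$ if $b\in a$ and $0$ otherwise. Extend $f$ bilinearly, and let $\circ$ be the midpoint. Every $x$ has $\min_Tf(x,\cdot)\le1/2$, whereas every mixture $y$ of $k$ elements has $\max_Sf(\cdot,y)=1$. For $\varepsilon<1/2$, more than $k\ge\frac12\log_2m$ elements are therefore required.

In [14], topological and quantitative conditions may be combined freely. This is not so in Theorem 1. Let $X=Y$ be the standard simplex in $\mathbb R^n$, let $S=T$ be its set of vertices, let $\circ$ be the midpoint, and put

$$f(x,y):=\frac{n\,x\cdot y}{1+n\,x\cdot y}.$$

This function is continuous, and all its upper and lower level sets in either variable are convex. So both $f$ and $1-f$ satisfy the connectedness conditions A1 and B1 of [14]. By concavity of $f$ in each variable, $f$ also satisfies B and $1-f$ satisfies A, with $\delta(t)=t/2$.

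For both functions and every $x$, the minimum over $T$ is at most $1/2$. Take $\varepsilon=1/6$. For $f$, inequality (2) forces all coordinates of $y$ to be at most $2/n$, so at least $n/2$ vertices have to be mixed. For $1-f$, it forces all coordinates to be positive, so all $n$ vertices are needed.

Small errors in the conditions are harmless. Suppose that the inequalities A and B hold only up to an additive error $\rho$. The proof of Theorem 1 uses them only for two products of equal depth, and all depths, counted from $S$ and $T$, are at most

$$N:=D+\big\lceil2\sqrt{\log_2(mn)}\,\big\rceil.$$

Label each product with its depth. For $x$ of depth $d$ and $y$ of depth $e$, replace $f(x,y)$ by

$$\tfrac13\big(1+f(x,y)+\rho d-\rho e\big).$$

If $\rho N\le1$, this function has values in $[0,1]$ and satisfies all the required instances of A and B with the modulus $\delta/3$. Choosing $D$ for $\delta/3$ and $\varepsilon/3$, we obtain Theorem 1 with $\varepsilon+2\rho N$ in place of $\varepsilon$. For $\rho N>1$ this conclusion is trivial. The errors thus add up to only $O(\rho\sqrt{\log(mn)})$.

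We leave two questions open. The first is whether the polynomial dependence on $1/\varepsilon$ in Theorem 3 holds for $\delta(t)=ct$ with $c<1/2$. The second is what remains of Theorem 1 for the general staircases of [14] and [16]. There the mixture may depend on the levels under consideration, and Lemma 1 is no longer available.
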